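# Power Optimization for Gaussian Relay Networks Has No Small Semidefinite Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Parvaresh and Etkin showed that the transmit powers of a Gaussian relay network can be optimized in polynomial time when rates are measured by the cut-set expression with independent Gaussian inputs. Their convex program has one constraint per cut and is solved by the ellipsoid method. We show that, in the worst case, its feasible set cannot be rewritten with polynomially many linear, second-order cone or semidefinite constraints, even approximately and with auxiliary variables. For an absolute constant $c>0$ and every large $N$, we construct a layered network with $N$ nodes and integer gains of polynomial bit length. Every semidefinite relaxation of its feasible set that has size at most $2^{N^c}$ accepts an allocation that misses the target rate by $N^c$ bits, even after all its powers are multiplied by $2^{N^c}$.

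The proof gives an explicit matroid, represented over the rationals, whose independence polytope has stretched-exponential semidefinite extension complexity. It also shows that the capacity region of the multiple-antenna Gaussian multiple-access channel has, in the worst case, no small semidefinite description within an SNR-independent gap. The bounds are unconditional. The exponent $c$ is very small, and the gains span an exponential range.

## I. Introduction

In a wired network, the exponentially many cut constraints can be replaced by a flow on the links. Capacity allocation then becomes a linear program of polynomial size, which can be handed to a standard solver or combined with other design constraints. It is natural to ask for the same in a wireless network.

The exact capacity of Gaussian relay networks is uncomputable [3], but the cut-set expression with independent Gaussian inputs approximates it within a gap linear in the number of nodes [2]. Parvaresh and Etkin [1] proved that this expression is submodular in the cut and concave in the powers. They deduced that the ellipsoid method solves power allocation problems in polynomial time. Because that method is impractical, their experiments use a constraint generation heuristic with no polynomial guarantee. Each individual cut constraint has a small semidefinite description [4]. A wireless counterpart of the flow formulation would therefore give a polynomial-size semidefinite program and make both methods unnecessary.

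We prove that no such formulation exists. For explicit networks with $N$ nodes, any semidefinite program of size at most $2^{N^c}$ that accepts every feasible allocation also accepts one that remains infeasible after a power increase by the factor $2^{N^c}$ (Theorem 4). The program may depend on the network in an arbitrary way. Listing all cuts gives an exact description of size $2^{N+O(\log N)}$, so the worst-case size is exponential in a power of $N$. The statement concerns descriptions of the feasible set, which must work for all individual power limits or all power prices. It is not a lower bound on running time.

The study of such descriptions goes back to Yannakakis [5]. Rothvoss [6] showed by counting that some matroid polytopes need exponentially large linear programs. Aprile and Fiorini [7] showed that regular matroids have polynomial ones. The first superpolynomial semidefinite lower bounds for explicit polytopes are due to Lee, Raghavendra and Steurer [8], and exponential bounds are now known for constraint satisfaction problems [9] and for matchings [10].

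The closest result to ours is [11, Theorem D.1], which gives explicit matroids with a nearly exponential semidefinite lower bound. That bound is quantitatively much stronger than ours. However, a Gaussian channel needs linear dependence over the real or complex numbers, and to our knowledge those matroids are not known to have such a representation. Our matroid is given by an integer matrix over $\mathbb Q$ (Theorem 2). This is what allows us to pass to Gaussian channels (Theorems 3 and 4).

In our construction a set of relays spells out an integer word. Words in a certain lattice have a rank-deficient channel matrix, while words in one of its cosets have full rank. A long chain of carries puts the coset exponentially close to the real span of the lattice. We use this to build a Fourier multiplier that imitates the impossible translation from the coset to the lattice. After a little noise is added, the multiplier almost preserves positive semidefiniteness, so a small program cannot exclude its output.

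Several ingredients have precedents. The rank certificate is the syndrome matrix of an error-correcting pair [12]. Approximating a positive semidefinite function by simple squares is the strategy of [8], and noise is used in the semidefinite lower bounds of [9]. Assigning locally consistent phases to an unsolvable linear system goes back to Grigoriev [13]. Exponentially small quantities were used against sum-of-squares proofs in [14], and our rescaling of matrices is in the spirit of [15]. We prove all the versions that we need.

Section II fixes notation. Section III constructs the lattice and states the general lower bound, which is proved in Section IV. Section V realizes the lattice by wireless channels, and Section VI treats power optimization.

## II. Notation

A Gaussian relay network has a node set $\mathcal V$, a source $s$, a destination $d$, single-antenna nodes and independent unit-variance complex noises. A cut is a set $\Omega\subseteq\mathcal V$ that contains $s$ but not $d$. For a power vector $\mathbf p\ge0$, put

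$$F(\Omega,\mathbf p)=\log\det(I+H_\Omega P_\Omega H_\Omega^\dagger),\qquad C(\mathbf p)=\min_\Omega F(\Omega,\mathbf p).$$

Here $H_\Omega$ holds the gains from $\Omega$ to its complement, and $P_\Omega$ is the diagonal matrix of the powers in $\Omega$. This is the rate measure of [1]. The feasible set for rate $R$ is

$$\mathcal K(R)=\{\mathbf p\in[0,1]^{\mathcal V}: C(\mathbf p)\ge R\}.$$

**Definition 1.** A set $Q\subseteq\mathbb R^m$ has a *semidefinite description of size $\nu$* if $Q=\{\pi(A):A\in\mathcal L,\ A\succeq0\}$, where $\mathcal L$ is an affine space of real symmetric $\nu\times\nu$ matrices and $\pi$ is affine. If $Q$ also contains a set $\mathcal K$, it is a *relaxation* of $\mathcal K$ of size $\nu$.

Linear and second-order cone programs with auxiliary variables are special cases. Adding a linear inequality increases the size by one. Taking the preimage under an injective affine map does not increase it.

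We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $\delta_i$ for a unit vector. For $\alpha\in\mathbb R/\mathbb Z$, let $\langle\alpha\rangle$ be its representative in $(-\frac12,\frac12]$, and let $\chi(\alpha)=\exp(2\pi\sqrt{-1}\,\alpha)$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$.

## III. A lattice and one of its cosets

Fix the constant $q=9^{80}$. The construction depends on an integer $k$, which is always assumed sufficiently large. Implicit constants are absolute. Put

$$w=9^k,\quad t=q^k=w^{80},\quad h=3^kt,\quad g=t^2,\quad B=w^{21},\quad M=w^5,\quad \tau=\exp(-w^2).$$

Note that $h^2=wg$.

### A. A vector that can avoid any small set

For $b\in\{1,\dots,3q\}$ let $a_b=(1,b,\dots,b^{q-1})^T$. For $u\in\mathbb R^{3q}$, the matrix $\sum_bu_ba_ba_b^T$ depends only on the power sums $\sum_bu_bb^j$ with $0\le j\le2q-2$.

Let $J\subseteq\{1,\dots,3q\}$ with $|J|<q$. Since Vandermonde matrices are invertible, some rational vector that vanishes on $J$ has the same power sums as the all-ones vector. Clearing all denominators at once gives a positive constant integer vector $u$ and integer vectors $u^J$. Each $u^J$ vanishes on $J$ and has the same power sums as $u$, and we take $u^\emptyset=u$. Let $C_0=\max_J\|u^J\|_1$, an absolute constant.

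Let $\mathcal I=\{1,\dots,3q\}^k$, so that $|\mathcal I|=h$. For $i\in\mathcal I$ let $a_i=a_{i_1}\otimes\dots\otimes a_{i_k}\in\mathbb Z^t$, and let $v=u^{\otimes k}$. The matrix $\sum_iv_ia_ia_i^T$ is a tensor power of a positive definite matrix, so it is nonsingular.

A *line vector* is a vector of $\mathbb Z^{\mathcal I}$ that equals some $u-u^J$ on one axis-parallel line of $\mathcal I$ and is zero elsewhere. There are $O(kh)$ line vectors, and each line vector $\lambda$ satisfies $\sum_i\lambda_ia_ia_i^T=0$.

**Lemma 1.** For every $J\subseteq\mathcal I$ with $|J|<t$ there is a vector $v^J\in\mathbb Z^{\mathcal I}$ that vanishes on $J$, has $\|v^J\|_1\le C_0^k$, and differs from $v$ by a signed sum of at most $kC_0^{k-1}$ line vectors. We may take $v^\emptyset=v$.

*Proof.* We use induction on $k$; the case $k=0$ is trivial. Write $v=u\otimes v'$. Let $J_b$ be the slice of $J$ with first coordinate $b$, and let $J'=\{b:|J_b|\ge q^{k-1}\}$. Then $|J'|<q$. Put

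$$v^J=\sum_{b\notin J'}u^{J'}_b\,\delta_b\otimes (v')^{J_b}.$$

This vector vanishes on $J$ and has the required norm. Moreover,

$$v-v^J=(u-u^{J'})\otimes v'+\sum_{b\notin J'}u^{J'}_b\,\delta_b\otimes\big(v'-(v')^{J_b}\big).$$

The first term uses at most $C_0^{k-1}$ line vectors, and the second at most $(k-1)C_0^{k-1}$. ∎

### B. The lattice

A *word* is an integer vector with $n=(B+1)h^2$ coordinates $\iota=(j,i,i')$, where $0\le j\le B$ and $i,i'\in\mathcal I$. We call $j$ the *level*. For $z\in\mathbb Z^{\mathcal I\times\mathcal I}$, let $z^{(j)}$ be the word that equals $z$ on level $j$ and is zero elsewhere. Put $D_jz=2z^{(j)}-z^{(j+1)}$.

The lattice $\Lambda\subseteq\mathbb Z^n$ is generated by the following family $\mathcal G$. Each generator has a *label*, which is a subset of $\mathcal I$.

- The *carries* $D_j(\delta_i\otimes\delta_{i'})$, for $j<B$, have label $\{i,i'\}$.
- The words $(\lambda\otimes\delta_i)^{(j)}$ and $(\delta_i\otimes\lambda)^{(j)}$, for a line vector $\lambda$ and $0\le j\le B$, have label $\{i\}$. Those with $j=B$ are the *top generators*.

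There are $O(kBh^2)$ generators and $O(kh^2)$ top generators. Each has $O(1)$ nonzero entries, all of magnitude at most $2C_0$. A generator that is nonzero at $(j,i,i')$ has its label inside $\{i,i'\}$.

For $\iota=(j,i,i')$ put $a_\iota=a_i\otimes a_{i'}\in\mathbb Z^g$ and $j(\iota)=j$. Define

$$S(y)=\sum_\iota 2^{j(\iota)}y_\iota\,a_\iota a_\iota^T,\qquad e=(v\otimes v)^{(0)}.$$

The linear map $S$ vanishes on every generator, and $S(e)$ is nonsingular. Hence

$$S(Y)=0\quad\text{and}\quad\operatorname{rank}S(Y+e)=g\qquad\text{for all }Y\in\Lambda.\tag{1}$$

For $|J|<t$ let $z^J=v^J\otimes v^J$, and put $\kappa=4kC_0^{2k}$. Lemma 1 and the identity

$$z^J-z^{J'}=(v^J-v^{J'})\otimes v^J+v^{J'}\otimes(v^J-v^{J'})$$

give two facts.

**(F1)** The word $D_jz^J$ is a signed sum of at most $\kappa$ carries whose labels are disjoint from $J$.

**(F2)** The word $(z^J-z^{J'})^{(j)}$ is a signed sum of at most $\kappa$ generators supported on level $j$. Each of them has its label outside $J$ or outside $J'$.

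### C. The general lower bound

We first choose a finite part of $\Lambda$ that is almost invariant under the generators. Put

$$W=100\kappa,\quad \epsilon_0=(10^3M|\mathcal G|W)^{-1},\quad\epsilon_1=10^{-4}\epsilon_0^2/|\mathcal G|,\quad L_0=2C_0\lceil n/\epsilon_1\rceil^2.$$

Consider the sets $\Lambda\cap[-r,r]^n$ for $r=0,2C_0,4C_0,\dots,L_0$. Their sizes cannot grow by a factor greater than $1+\epsilon_1$ at every step, since the last has at most $(2L_0+1)^n$ elements. So one of them, which we call $\Phi$, satisfies

$$|(\Phi+c)\setminus\Phi|\le\epsilon_1|\Phi|\qquad\text{for all }c\in\mathcal G.\tag{2}$$

Let $L=L_0+C_0^{2k}$. A *cell* is a pair $(\iota,\sigma)$, where $\sigma$ is an integer with $|\sigma|\le L$. The number of cells is $m=n(2L+1)=w^{O(1)}$. For a word $y$ in $\Phi$ or $\Phi+e$, let $\Gamma(y)$ be the set of its $n$ cells $(\iota,y_\iota)$.

**Definition 2.** A vector in $\{0,1\}^m$ is *admissible* if it is the indicator of a subset of $\Gamma(X+e)$, for some $X\in\Phi$, with at least $n-g/2$ elements.

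**Theorem 1.** Let $Q\subseteq\mathbb R^m$ contain all admissible vectors and have a semidefinite description of size at most $\exp(w)$. Then there are $\xi\in Q\cap[0,1]^m$ and $Y\in\Phi$ such that

$$\sum_\gamma\xi_\gamma\ge n-g/2,\qquad \sum_{\gamma\notin\Gamma(Y)}\xi_\gamma\le\exp(-w^2/2).$$

Thus a small relaxation that accepts the words of the coset also accepts a point that is concentrated on a word of the lattice.

## IV. Proof of the general lower bound

A *frequency* is a homomorphism $\theta:\Lambda\to\mathbb R/\mathbb Z$. The frequencies form a torus with a uniform probability measure. A square-summable scalar or matrix function on $\Lambda$ has an expansion $K(X)=\int\widehat K(\theta)\chi(\theta(X))\,d\theta$. A bounded measurable function $U(\theta)$, called a *multiplier*, acts by $\widehat{UK}=U\widehat K$.

### A. A fractional translation

The vector $e$ is not in $\Lambda$, so $\theta(e)$ is undefined. The next lemma constructs a substitute for $\chi(-\theta(e))$, the multiplier of translation by $-e$. For a coordinate $\iota$ and $\alpha\in\mathbb R/\mathbb Z$, let $\theta_{\iota,\alpha}(X)=\alpha X_\iota$. Call a generator $c$ *active* for $\theta$ if $|\langle\theta(c)\rangle|>1/W$.

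**Lemma 2.** There is a multiplier $U$ with $|U|\le1$ and the following properties.

(a) If $|\langle\theta(c)\rangle|\le\epsilon_0$ for all $c\in\mathcal G$, then $|U(\theta)-1|\le10^{-3}$.

(b) If $\theta$ has at most $(t-3)/2$ active generators, then for all $\iota$ and $\alpha$,

$$|U(\theta+\theta_{\iota,\alpha})-\chi(-\alpha e_\iota)U(\theta)|\le2^{-B}.$$

(c) For every set $\mathcal T$ of fewer than $t$ top generators there is a multiplier $U_{\mathcal T}$ with $|U_{\mathcal T}|\le1$ and $|U_{\mathcal T}-U|\le2^{-B}$. It satisfies

$$U_{\mathcal T}(\theta-\theta')=U_{\mathcal T}(\theta)\overline{U_{\mathcal T}(\theta')}$$

whenever fewer than $t/2$ generators are active for $\theta$ or $\theta'$, and the top generators among them lie in $\mathcal T$.

*Proof.* Call $c$ *calm* for $\theta$ if $|\langle\theta(c)\rangle|\le2/W$. A signed sum $y$ of at most $\kappa$ calm generators has $|\langle\theta(y)\rangle|\le1/50$. If numbers of this size satisfy an integer relation modulo 1, and the absolute values of its coefficients sum to at most 5, then they satisfy it exactly. We use this repeatedly.

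Say that $J\subseteq\mathcal I$ *covers* $\theta$ if $|J|<t$ and $J$ contains the labels of all generators that are not calm. For such a set define

$$\psi_J(\theta)=\theta\big(e-(z^J)^{(0)}\big)+\sum_{j=0}^{B-1}2^{-j-1}\langle\theta(D_jz^J)\rangle\in\mathbb R/\mathbb Z.$$

The first term is defined because of (F2) and $e=(z^\emptyset)^{(0)}$.

Let $J$ and $J'$ both cover $\theta$, and put $r_j=\langle\theta((z^J-z^{J'})^{(j)})\rangle$. By (F1) and (F2),

$$\langle\theta(D_jz^J)\rangle-\langle\theta(D_jz^{J'})\rangle=2r_j-r_{j+1}.$$

The sum over $j$ telescopes, and we obtain

$$\psi_J(\theta)-\psi_{J'}(\theta)=-2^{-B}r_B,\qquad |r_B|\le1/50.\tag{3}$$

Define $U(\theta)=\chi(-\psi_J(\theta))$ with $J$ the smallest cover of $\theta$, and $U(\theta)=0$ if there is no cover.

In (a) the smallest cover is empty, and (F1) gives $|\langle\psi_\emptyset(\theta)\rangle|\le\kappa\epsilon_0$. This proves (a).

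For (b), let $\iota=(j,i,i')$. Let $J$ consist of $i$, $i'$ and the labels of the generators active for $\theta$. This set covers both $\theta$ and $\theta+\theta_{\iota,\alpha}$. Since $z^J$ vanishes at $(i,i')$, we have $\psi_J(\theta+\theta_{\iota,\alpha})=\psi_J(\theta)+\alpha e_\iota$. Two applications of (3) prove (b).

For (c), let $J_0$ be the union of the labels of $\mathcal T$. If $\theta$ has a cover $J$ and all top generators outside $\mathcal T$ are calm, put

$$U_{\mathcal T}(\theta)=\chi\Big(-\psi_J(\theta)-2^{-B}\big\langle\theta\big((z^J-z^{J_0})^{(B)}\big)\big\rangle\Big).\tag{4}$$

Otherwise put $U_{\mathcal T}(\theta)=U(\theta)$. By (F2), the bracket in (4) has magnitude at most $1/50$. By (3), the right side of (4) does not depend on $J$. In particular, $|U_{\mathcal T}-U|\le2^{-B}$.

For $\theta$ and $\theta'$ as in (c), let $J$ be the union of the labels of their active generators. It covers $\theta$, $\theta'$ and $\theta-\theta'$, and (4) applies to all three. Every bracket involved has magnitude at most $1/50$, so its value at $\theta-\theta'$ is the difference of its values at $\theta$ and $\theta'$. This proves (c). ∎

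### B. Smoothing by noise

The function $f(\alpha)=\max\{0,1-W|\langle\alpha\rangle|\}$ is a normalized autocorrelation of the indicator of an interval. It is therefore the characteristic function of a symmetric integer random variable. Write $f_c(\theta)=f(\theta(c))$.

In one *round of noise*, each generator $c$ is hit independently with probability

$$\eta_c=w^{-7}\ \text{ for top generators},\qquad\eta_c=w^{-28}\ \text{ for the others}.$$

Let $\omega$ be the set of generators hit, and let $\zeta=\sum_{c\in\omega}N_cc$, where the $N_c$ are independent with characteristic function $f$. With $\mu(\theta)=\sum_c\eta_c(1-f_c(\theta))$, we have

$$\mathbb E[\chi(\theta(\zeta))\mid\omega]=\prod_{c\in\omega}f_c(\theta),\qquad \mathbb E\prod_{c\in\omega}f_c(\theta)^2\le\mathbb E\prod_{c\in\omega}f_c(\theta)\le\exp(-\mu(\theta)).\tag{5}$$

We use $M$ independent rounds $(\omega_j,\zeta_j)$, and write $\boldsymbol\omega=(\omega_1,\dots,\omega_M)$ and $\boldsymbol\zeta=\sum_j\zeta_j$.

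Let $V=|\Phi|$. For matrix functions on $\Lambda$ we use three translation-invariant norms:

$$\|K\|^2=\frac1V\sum_X\|K(X)\|_F^2,\qquad [K]=\sup_{|\Phi'|=V}\frac1V\sum_{X\in\Phi'}\|K(X)\|_F,$$

$$\|K\|_*=\max\Big\{\sup_X\|K(X)\|_{\rm op},\ \Big(\frac1V\int\exp(\mu(\theta))\|\widehat K(\theta)\|_F^2\,d\theta\Big)^{1/2}\Big\}.$$

They satisfy $[K]\le\|K\|\le\|K\|_*$.

**Lemma 3.** Let $\nu\le\exp(2w)$. Let $A(X;\boldsymbol\omega)$ be real symmetric $\nu\times\nu$ matrices with $0\preceq A\preceq I$, equal to zero for $X\notin\Phi$. Put $Z(X)=\mathbb E A(X+\boldsymbol\zeta;\boldsymbol\omega)$. Then

$$Z=Z_0+Z_1+\dots+Z_M,$$

where $\|Z_0\|\le\tau$, and each $Z_j$ with $j\ge1$ is an average of translates of functions $2\sqrt\tau K+K^2$, with $K$ real symmetric and $\|K\|_*\le\sqrt\nu$.

*Proof.* Let $T_j$ shift the argument $X$ by $\zeta_j$ and average over $(\omega_j,\zeta_j)$. Thus $Z=T_M\cdots T_1A$. Starting from $A_0=A$, define

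$$G_j=(A_{j-1}+\tau I)^{1/2},\qquad K_j=T_jG_j-\sqrt\tau I,\qquad A_j=T_j(G_j^2)-(T_jG_j)^2.$$

The functions $A_j$ and $K_j$ depend on $X$ and on $\omega_{j+1},\dots,\omega_M$. The matrix $A_j$ is a variance, so it is positive semidefinite. Also $K_j\succeq0$, and

$$T_jA_{j-1}=A_j+2\sqrt\tau K_j+K_j^2.$$

Hence $0\preceq A_j\preceq T_jA_{j-1}$. By induction, $A_j\preceq I$ and $\sum_X\operatorname{tr}A_j(X)\le\nu V$ for every value of the remaining $\omega$'s. Iterating the displayed identity gives the decomposition, with $Z_0=A_M$ and $Z_j=T_M\cdots T_{j+1}(2\sqrt\tau K_j+K_j^2)$.

We have $0\preceq G_j-\sqrt\tau I\preceq A_{j-1}^{1/2}$. Thus $\|K_j(X)\|_{\rm op}\le1$ and $\|G_j-\sqrt\tau I\|^2\le\nu$. By Cauchy–Schwarz over $\omega_j$ and (5),

$$\|\widehat K_j(\theta)\|_F^2\le\exp(-\mu(\theta))\ \mathbb E_{\omega_j}\big\|(G_j-\sqrt\tau I)^{\wedge}(\theta)\big\|_F^2.$$

Therefore $\|K_j\|_*\le\sqrt\nu$.

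It remains to bound $A_M$. For positive numbers, $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Expanding in the eigenbases of two positive definite matrices $P$ and $P'$ gives

$$\operatorname{tr}(P\ln P-P\ln P'-P+P')\ge\|P^{1/2}-P'^{1/2}\|_F^2.$$

Take $P=G^2$ for a random positive definite $G$, take $P'=\mathbb EP$, and average. Since the mean minimizes the mean squared distance,

$$\mathbb E\operatorname{tr}(P\ln P)-\operatorname{tr}(P'\ln P')\ge\operatorname{tr}\big(\mathbb E(G^2)-(\mathbb EG)^2\big).\tag{6}$$

Let $\varphi(x)=(x+\tau)\ln(1+x/\tau)-x$ and $\ell=\ln(1+1/\tau)$. On $[0,1]$, the function $\varphi$ is increasing and $0\le\varphi(x)\le\ell x$. It differs from $(x+\tau)\ln(x+\tau)$ by an affine function. So (6) and the monotonicity of eigenvalues give

$$\operatorname{tr}\varphi(A_j)\le\operatorname{tr}\varphi(T_jA_{j-1})\le T_j\operatorname{tr}\varphi(A_{j-1})-\operatorname{tr}A_j.$$

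Put $\Psi_j=V^{-1}\mathbb E\sum_X\operatorname{tr}\varphi(A_j(X))$. It follows that

$$\Psi_{j-1}-\Psi_j\ge V^{-1}\mathbb E\sum_X\operatorname{tr}A_j(X)\ge\Psi_j/\ell.$$

Since $\Psi_0\le\ell\nu$, $\ell\le w^2+1$ and $M=w^5$, we conclude that

$$\|A_M\|^2\le V^{-1}\sum_X\operatorname{tr}A_M(X)\le\Psi_{M-1}\le\ell\nu(1+1/\ell)^{-(M-1)}\le\tau^2.\qquad∎$$

### C. The translation almost preserves squares

**Lemma 4.** If $\|K\|_*^2\le\exp(2w)$, then $\big[\,U(KK^\dagger)-(UK)(UK)^\dagger\,\big]\le\tau$.

*Proof.* For a multiplier $T$ with $|T|\le1$, put

$$\Delta_T(K,K')=T(KK'^\dagger)-(TK)(TK')^\dagger.$$

Parseval's identity and Cauchy–Schwarz give, for any two such multipliers,

$$[\Delta_T(K,K')]\le2\min\{\|K\|\,\|K'\|_*,\ \|K\|_*\|K'\|\},\tag{7}$$

$$[\Delta_T(K,K')-\Delta_{T'}(K,K')]\le3\sup|T-T'|\ \|K\|_*\|K'\|_*.\tag{8}$$

We need a way to truncate spectra. Let $\mathcal S\subseteq\mathcal G$ be a set on which $\eta_c\ge\eta$. For $\mathcal T\subseteq\mathcal S$ define the multipliers

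$$\Pi_{\mathcal T}=\prod_{c\in\mathcal T}(1-f_c)\prod_{c\in\mathcal S\setminus\mathcal T}f_c,\qquad\Pi_{\le D}=\sum_{|\mathcal T|\le D}\Pi_{\mathcal T}.$$

If $\Pi_{\mathcal T}(\theta)\ne0$, then every generator of $\mathcal S$ that is active for $\theta$ lies in $\mathcal T$. Each $f_c$ acts as an average of translations, and $0\le\Pi_{\mathcal T}\le1$. Hence $\|\Pi_{\mathcal T}K\|_*\le2^{|\mathcal T|}\|K\|_*$, and

$$\sum_{|\mathcal T|\le D}\|\Pi_{\mathcal T}K\|_*\le(1+2|\mathcal G|)^D\|K\|_*\le\exp(wD)\|K\|_*.\tag{9}$$

The number $1-\Pi_{\le D}(\theta)$ is the probability that independent Bernoulli variables with means $1-f_c(\theta)$, $c\in\mathcal S$, sum to more than $D$. Markov's inequality, applied to $1+\eta/2$ raised to this sum, bounds it by $\exp(-\eta D/4+\mu(\theta)/2)$. Thus $\|K-\Pi_{\le D}K\|\le\exp(-\eta D/4)\|K\|_*$.

Truncate the first argument of $\Delta_T$ and then the second. By (7) and (9),

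$$\big[\Delta_T(K,K')-\Delta_T(\Pi_{\le D}K,\Pi_{\le D'}K')\big]\le2\big(\exp(-\eta D/4)+\exp(wD-\eta D'/4)\big)\|K\|_*\|K'\|_*.\tag{10}$$

We apply (10) twice. First let $\mathcal S$ be the set of top generators, with $\eta=w^{-7}$, $D=w^{10}$ and $D'=w^{19}$. Up to an error of $4\exp(-w^3/4)\|K\|_*^2$, the function $\Delta_U(K,K)$ equals

$$\sum_{|\mathcal T|\le w^{10},\ |\mathcal T'|\le w^{19}}\Delta_U(\Pi_{\mathcal T}K,\Pi_{\mathcal T'}K).$$

Fix one term, and write $K_1=\Pi_{\mathcal T}K$ and $K_2=\Pi_{\mathcal T'}K$. By (8), replacing $U$ by $U'=U_{\mathcal T\cup\mathcal T'}$ costs at most $3\cdot2^{-B}\|K_1\|_*\|K_2\|_*$.

Now apply (10) to $\Delta_{U'}(K_1,K_2)$, with $\mathcal S=\mathcal G$, $\eta=w^{-28}$, $D=w^{49}$ and $D'=w^{79}$. This costs at most $4\exp(-w^{21}/4)\|K_1\|_*\|K_2\|_*$.

Take any $\theta$ in the spectrum of $\Pi_{\le D}K_1$ and any $\theta'$ in that of $\Pi_{\le D'}K_2$. Together they have at most $w^{49}+w^{79}<t/2$ active generators, and the top ones lie in $\mathcal T\cup\mathcal T'$. By Lemma 2(c), $\Delta_{U'}(\Pi_{\le D}K_1,\Pi_{\le D'}K_2)=0$.

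Summing over the terms with (9) gives

$$[\Delta_U(K,K)]\le\Big(4\exp(-w^3/4)+\exp(2w^{20})\big(3\cdot2^{-w^{21}}+4\exp(-w^{21}/4)\big)\Big)\|K\|_*^2\le\tau.\qquad∎$$

### D. The translated point

Let $\mathcal E$ be the set of coordinates in the support of some generator hit in the $M$ rounds. We regard these coordinates as erased. Since $h^2=wg$,

$$\mathbb E|\mathcal E|=O\big(Mkh^2(w^{-7}+Bw^{-28})\big)=O(kg/w).$$

So the event $\mathcal A=\{|\mathcal E|\le g/2\}$ has probability at least $0.9$. Define

$$\rho(X)=\mathbb E[1_{\mathcal A}1_\Phi(X+\boldsymbol\zeta)],\qquad\rho_\iota(X)=\mathbb E[1_{\mathcal A}1_{\{\iota\notin\mathcal E\}}1_\Phi(X+\boldsymbol\zeta)],$$

and $\rho_{\iota,\sigma}(X)=\rho_\iota(X)1_{\{X_\iota+e_\iota=\sigma\}}$.

**Lemma 5.** We have $\|U\rho-\Pr(\mathcal A)1_\Phi\|\le1/10$. For every cell $(\iota,\sigma)$, the function $Y\mapsto1_{\{Y_\iota\ne\sigma\}}(U\rho_{\iota,\sigma})(Y)$ has norm $\|\cdot\|$ at most $\tau$.

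*Proof.* By (5), $\widehat\rho$ is $\widehat{1_\Phi}$ times $\mathbb E[1_{\mathcal A}\prod_j\prod_{c\in\omega_j}f_c]$. At frequencies that satisfy the hypothesis of Lemma 2(a), this factor is within $M|\mathcal G|W\epsilon_0=10^{-3}$ of $\Pr(\mathcal A)$, and $U$ is within $10^{-3}$ of 1.

At any other frequency, $|1-\chi(\theta(c))|\ge4\epsilon_0$ for some generator $c$. By Parseval's identity and (2), these frequencies carry at most a fraction $|\mathcal G|\cdot2\epsilon_1/(16\epsilon_0^2)\le10^{-4}$ of the energy of $1_\Phi$. The first norm is therefore at most $2\cdot10^{-3}+2\cdot10^{-2}$.

For the second claim, (5) gives $|\widehat{\rho_\iota}|\le\exp(-\mu)|\widehat{1_\Phi}|$. If $\theta$ has more than $(t-3)/2$ active generators, then $\mu(\theta)\ge w^{51}$. Put $\chi_\alpha(X)=\chi(\alpha X_\iota)$. Lemma 2(b) gives

$$\|U(\chi_\alpha\rho_\iota)-\chi(-\alpha e_\iota)\chi_\alpha\,U\rho_\iota\|\le2^{-B}+2\exp(-w^{51})\le\tau.$$

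Multiply by $\chi(\alpha(e_\iota-\sigma))$ and integrate over $\alpha\in\mathbb R/\mathbb Z$. This shows that $U\rho_{\iota,\sigma}$ is within $\tau$ of the function $1_{\{Y_\iota=\sigma\}}U\rho_\iota$, which vanishes whenever $Y_\iota\ne\sigma$. ∎

*Proof of Theorem 1.* Add the inequalities $0\le\xi_\gamma\le1$ and $\sum_\gamma\xi_\gamma\ge n-g/2$ to $Q$. Its size remains at most $\exp(2w)$. For each admissible $\xi$, choose a matrix $A_\xi\succeq0$ in $\mathcal L$ with $\pi(A_\xi)=\xi$. Every positive semidefinite affine combination of these matrices represents a point of $Q$, namely the same affine combination of the vectors $\xi$.

Restrict the matrices to the sum of their ranges, and let $\nu$ be its dimension. Let $\bar A$ maximize the determinant over their convex hull. Differentiating in the direction of $A_\xi$ gives $\operatorname{tr}(\bar A^{-1}A_\xi)\le\nu$. Replace each $A_\xi$ by $\nu^{-1}\bar A^{-1/2}A_\xi\bar A^{-1/2}$. This does not change which linear combinations are positive semidefinite. Now $0\preceq A_\xi\preceq I$, and $I/\nu$ is a convex combination of the $A_\xi$.

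If $X\in\Phi$ and $\mathcal A$ holds, let $A(X;\boldsymbol\omega)=A_\xi$, where $\xi$ indicates the cells of $\Gamma(X+e)$ at coordinates outside $\mathcal E$. Otherwise let $A(X;\boldsymbol\omega)=0$. Let $Z$ be as in Lemma 3.

For each $Y$, the matrix $\operatorname{Re}(UZ)(Y)$ is a real linear combination of the $A_\xi$. Its coefficients sum to $\operatorname{Re}(U\rho)(Y)$. Since $\boldsymbol\zeta$ vanishes outside $\mathcal E$, the same combination of the vectors $\xi$ has coordinates $\operatorname{Re}(U\rho_{\iota,\sigma})(Y)$.

For real symmetric $K$, the Hermitian part of $2\sqrt\tau\,UK+(UK)(UK)^\dagger$ is

$$(\sqrt\tau I+UK)(\sqrt\tau I+UK)^\dagger-\tau I\succeq-\tau I.$$

The operator $U$ commutes with translations and averages. The Hermitian part of the complex symmetric matrix $(UZ)(Y)$ is its real part. Lemmas 3 and 4 therefore give a Hermitian function $E$ with

$$\operatorname{Re}(UZ)(Y)\succeq-M\tau I+E(Y),\qquad[E]\le(M+1)\tau.$$

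By Lemma 5 and Markov's inequality, $\operatorname{Re}(U\rho)(Y)\ge1/2$ for at least $15/16$ of the points $Y\in\Phi$. For at least half of the points of $\Phi$,

$$\|E(Y)\|_F+\sum_{(\iota,\sigma)\notin\Gamma(Y)}|(U\rho_{\iota,\sigma})(Y)|\le2(M+1+m)\tau.$$

Choose $Y$ with both properties, and put $\epsilon=3(M+1+m)\tau$. Then

$$\frac{\operatorname{Re}(UZ)(Y)+\epsilon I}{\operatorname{Re}(U\rho)(Y)+\epsilon\nu}$$

is a positive semidefinite affine combination of the $A_\xi$. The point that it represents lies in $Q$ and satisfies the added inequalities. Its total weight outside $\Gamma(Y)$ is at most $2(\epsilon+\epsilon\nu n)\le\exp(-w^2/2)$. ∎

## V. Wireless network models

### A. Linear model over the rationals

The vectors $a_\iota$ span $\mathbb R^g$, because $S(e)$ is nonsingular. Let $H_0$ be an integer $n\times n$ matrix whose kernel is

$$\{(a_\iota^Tb)_\iota:b\in\mathbb R^g\}.$$

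We take the orthogonal projection onto the complement of this space and clear denominators. Let $H$ be the $(n+g)\times m$ integer matrix whose column for the cell $(\iota,\sigma)$ is

$$\begin{pmatrix}H_0\delta_\iota\\ \sigma\,2^{j(\iota)}a_\iota\end{pmatrix}.$$

It can be computed in time $w^{O(1)}$. We write $H[T]$ for the columns in a set $T$ of cells. Let $\beta$ be an even integer with

$$\beta\ge8n\log\big(2\exp(w)\|H\|_F^2\big).\tag{11}$$

**Lemma 6.** Let $X,Y\in\Phi$. Then $H[\Gamma(X+e)]$ has rank $n$, and $H[\Gamma(Y)]$ has rank $n-g$. Moreover,

$$\log\det\big(I+2^\beta H[T]H[T]^T\big)\ge\beta|T|\qquad\text{for all }T\subseteq\Gamma(X+e),\tag{12}$$

$$\log\det\big(I+\exp(w)2^\beta H[\Gamma(Y)]H[\Gamma(Y)]^T\big)\le(n-g)\beta+\beta/8.\tag{13}$$

*Proof.* A coefficient vector is a linear dependence among the columns in $\Gamma(y)$ exactly when it equals $(a_\iota^Tb)_\iota$ with $S(y)b=0$. So the rank is $n-g+\operatorname{rank}S(y)$, and (1) gives both ranks.

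In (12), the Gram matrix $H[T]^TH[T]$ is a positive definite integer matrix, so its determinant is at least 1. In (13), at most $n-g$ eigenvalues differ from 1. Each is at most $2\exp(w)2^\beta\|H\|_F^2$, and (11) applies. ∎

**Theorem 2.** The column matroid of $H$ over $\mathbb Q$ has $m$ elements. Every semidefinite description of its independence polytope has size greater than $\exp(w)=\exp(m^{\Omega(1)})$.

*Proof.* Admissible vectors indicate independent sets. If there were a description of size at most $\exp(w)$, the polytope would contain the point of Theorem 1. That point has weight at least $n-g/2-1>n-g$ on the set $\Gamma(Y)$, whose rank is $n-g$. This is impossible. ∎

### B. Gaussian multiple-access channel

Consider $m$ single-antenna users with unit power, a receiver with $n+g$ antennas, and channel matrix $2^{\beta/2}H$. The capacity region [16] consists of the nonnegative rate vectors with

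$$\sum_{\gamma\in T}R_\gamma\le\log\det(I+2^\beta H[T]H[T]^T)\qquad\text{for all sets }T\text{ of users}.$$

**Theorem 3.** For every $\beta$ as in (11), every relaxation of this region of size at most $\exp(w)$ contains a nonnegative rate vector that violates one of these inequalities by at least $g\beta/4$ bits.

*Proof.* By (12), the region contains $\beta\xi$ for every admissible $\xi$. Apply Theorem 1 to the relaxation scaled by $1/\beta$. We obtain a rate vector whose sum over $\Gamma(Y)$ is at least $\beta(n-g/2-1/8)$. Comparing with (13) proves the claim. ∎

The parameter $\beta$ can grow while the numbers of users and antennas stay fixed. So no relaxation of this size achieves a gap that is independent of the SNR.

### C. Gaussian relay network

Let $\beta$ be the smallest even integer that satisfies (11), and put $R_0=(n-g/2)\beta$. The network has four layers of relays between $s$ and $d$:

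1. senders $\mathsf a_{\gamma,l}$, for each cell $\gamma$ and $1\le l\le\beta$;
2. receivers $\mathsf b_{\gamma,l}$, with the same indices;
3. relays $\mathsf r_\gamma$, one for each cell;
4. relays $\mathsf t_1,\dots,\mathsf t_{n+g}$.

The links $s\to\mathsf a_{\gamma,l}$, $\mathsf b_{\gamma,l}\to\mathsf r_\gamma$ and $\mathsf t_j\to d$ have gain $2^{R_0}$ and are called *strong*. The link $\mathsf a_{\gamma,l}\to\mathsf b_{\gamma,l}$ has gain 1. The gain matrix from the third layer to the fourth is $2^{\beta/2}H$. All other gains are zero. The number of nodes and the bit lengths of the gains are $w^{O(1)}$.

For $\xi\in\mathbb R^m$, let $\mathbf p(\xi)$ give power $\xi_\gamma$ to each sender $\mathsf a_{\gamma,l}$ and power 1 to every other node. For $Y\in\Phi$, let $\operatorname{cost}_Y(\mathbf p)$ be the total power of the senders $\mathsf a_{\gamma,l}$ with $\gamma\notin\Gamma(Y)$.

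**Lemma 7.** If $\xi$ is admissible, then $\mathbf p(\xi)\in\mathcal K(R_0)$. If $Y\in\Phi$ and all entries of $\mathbf p$ lie in $[0,\exp(w)]$, then

$$C(\mathbf p)\le R_0-g\beta/4-1+2\operatorname{cost}_Y(\mathbf p).\tag{14}$$

*Proof.* Deleting transmitters or receivers from a cut cannot increase its value. So at the powers $\mathbf p(\xi)$, any cut crossed by a strong link has value at least $R_0$.

Consider any other cut $\Omega$. It contains all senders and none of the nodes $\mathsf t_j$. If it excludes $\mathsf r_\gamma$, it also excludes all the receivers $\mathsf b_{\gamma,l}$. Split the support of $\xi$ into $T=\{\gamma:\mathsf r_\gamma\in\Omega\}$ and the remaining cells $T'$. The cut matrix has a block-diagonal submatrix that consists of $2^{\beta/2}H[T]$ and $\beta|T'|$ unit links, all at unit power. By (12), its value is at least $\beta(|T|+|T'|)\ge R_0$.

For (14), let $\Omega$ consist of $s$, all senders, and the nodes $\mathsf b_{\gamma,l}$ and $\mathsf r_\gamma$ with $\gamma\in\Gamma(Y)$. This cut is crossed only by the block $2^{\beta/2}H[\Gamma(Y)]$ and by the unit links of the other cells. By (13) and the inequality $\log(1+x)\le2x$, its value is at most $(n-g)\beta+\beta/8+2\operatorname{cost}_Y(\mathbf p)$. This implies (14). ∎

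## VI. Power optimization

We can now prove the main result.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For every sufficiently large $N$ one can construct, in time polynomial in $N$, a layered Gaussian relay network with $N$ nodes and integer gains, together with a rate $R_0$. Every relaxation of $\mathcal K(R_0)$ of size at most $2^{N^c}$ contains a power vector $\mathbf p\in[0,1]^{\mathcal V}$ with

$$C\big(2^{N^c}\mathbf p\big)\le R_0-N^c.$$

*Proof.* The network of Section V-C has at most $w^{C_1}$ nodes, for an absolute constant $C_1$. Choose the largest $k$ with $w^{C_1}\le N$, and add isolated nodes to reach $N$. Then $w\ge N^{1/C_1}/9\ge N^c$, where $c=1/(2C_1)$.

Let $Q$ be such a relaxation. By Lemma 7, the set $\{\xi:\mathbf p(\xi)\in Q\}$ contains all admissible vectors. It has a description of size at most $\exp(w)$. Theorem 1 gives $Y\in\Phi$ and $\mathbf p=\mathbf p(\xi)\in Q\cap[0,1]^{\mathcal V}$ with

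$$\operatorname{cost}_Y(\mathbf p)\le\beta\exp(-w^2/2).\tag{15}$$

The vector $2^{N^c}\mathbf p$ has entries at most $\exp(w)$ and cost at most $1/2$. By (14), its rate is at most $R_0-g\beta/4\le R_0-N^c$. ∎

The power minimization problem of [1] minimizes $\sum_ip_i$ subject to $C(\mathbf p)\ge R_0$ and $0\le\mathbf p\le\mathbf p_{\max}$. In the following corollaries, the network is that of Theorem 4, and $Q$ is any relaxation of $\mathcal K(R_0)$ of size at most $2^{N^c}$.

**Corollary 1.** There are power limits $\mathbf p_{\max}\in[0,1]^{\mathcal V}$ for which the problem becomes feasible when its cut constraints are replaced by $\mathbf p\in Q$. The original problem is infeasible, even with limits $2^{N^c}\mathbf p_{\max}$ and any target rate above $R_0-N^c$.

*Proof.* Take $\mathbf p_{\max}$ to be the vector of Theorem 4. The function $C$ is nondecreasing in each power. ∎

**Corollary 2.** There is a set of relays whose total power is at least 1 at every point of $\mathcal K(R_0)$, but at most $2^{-N^c}$ at some point of $Q\cap[0,1]^{\mathcal V}$. Thus $Q$ does not approximate weighted sum-power minimization within any factor smaller than $2^{N^c}$.

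*Proof.* Take the senders counted by $\operatorname{cost}_Y$, with $Y$ as in the proof of Theorem 4. The lower bound follows from (14), and the upper bound from (15). ∎

**Remark 1.** Some variation in the limits or in the objective is necessary for a lower bound of this kind. For one fixed instance, Helly's theorem shows that at most $N+1$ suitably chosen cuts determine the optimal value.

**Remark 2.** Theorem 4 concerns the rate measure $C(\mathbf p)$ optimized in [1], and we make no claim about the Shannon capacity of these networks. We have not optimized $c$. The proof does not cover networks whose gains have a polynomially bounded range.

## References

[1] F. Parvaresh and R. Etkin, "Efficient capacity computation and power optimization for relay networks," arXiv:1111.4244, 2011.

[2] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

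[3] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[4] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

[5] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[6] T. Rothvoss, "Some 0/1 polytopes need exponential size extended formulations," *Math. Program.*, vol. 142, 2013.

[7] M. Aprile and S. Fiorini, "Regular matroids have polynomial extension complexity," arXiv:1909.08539.

[8] J. R. Lee, P. Raghavendra and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. STOC*, 2015.

[9] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300.

[10] OpenAI, "Exponential PSD rank of positively shifted matching matrices," preprint, github.com/openai/math, 2026.

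[11] "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578.

[12] R. Pellikaan, "On decoding by error location and dependent sets of error positions," *Discrete Math.*, vol. 106/107, 1992.

[13] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, vol. 259, 2001.

[14] R. O'Donnell, "SOS is not obviously automatizable, even approximately," in *Proc. ITCS*, 2017.

[15] J. Briët, D. Dadush and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Math. Program.*, vol. 153, 2015.

[16] D. Tse and P. Viswanath, *Fundamentals of Wireless Communication*, Cambridge University Press, 2005.
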